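# Coupled Means in Dynamic Time Warping Spaces: The Reduction Theorem Extends to Trees and No Further

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Reduction Theorem of Jain and Schultz bounds the length of a shortest sample mean under dynamic time warping (DTW). We determine how far it extends to several unknown time series whose DTW costs are penalized along the edges of a connected graph. On trees it holds with the same bound. On every other graph, for squared Euclidean DTW and every positive coupling weight, some sample of increasing real time series of length three has no minimizer. Over a finite attribute set, minimizers always exist. With the graph, local distance and weight fixed, the worst-case length of a shortest minimizer is linear in the total sample length for trees and quadratic for graphs with one cycle. For two or more independent cycles it has no computable bound. The last two lower bounds use local distances that vanish on some pairs of distinct attributes, which we show to be necessary.

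**Contents**

1. Introduction
2. Existence and Length of Coupled Means
3. Conclusion

Appendix A. Theory of Alignments over Graphs

## 1 Introduction

Dynamic time warping (DTW) compares time series of different lengths and speeds by aligning their elements in order [10]. An average of time series $x^{(1)},\dots,x^{(N)}$ is commonly defined as a minimizer of the Fréchet function $z\mapsto\sum_k D(z,x^{(k)})$, where $D$ is the cost of an optimal alignment.

Because the length of $z$ is free, compactness alone does not provide a minimizer. Jain and Schultz [8] overcame this with their Reduction Theorem: any candidate can be shortened, without loss, to at most the total length of the sample. This result underlies exact algorithms [2, 6] and informs compression heuristics [7]. Later work gave sharper length bounds for binary data [2, 12], hardness results [4], and approximation algorithms for means of restricted length [3]. The length bounds in this literature concern a single unknown time series.

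Often one needs several averages that should resemble each other, for example one for each sensor of a network. A standard approach places the unknowns on the vertices of a graph $G=(U,E)$ and penalizes differences along its edges. This has been done for real labels [15] and probability distributions [13], and related fusion penalties have been combined with the registration of time series [14]. In a DTW space the objective is

$$
F(z)=\sum_{k=1}^N D\big(z^{u_k},x^{(k)}\big)+\lambda\sum_{uv\in E}D(z^u,z^v). \tag{1}
$$

Here $z^u$ is the unknown time series at vertex $u$, the observation $x^{(k)}$ belongs to vertex $u_k$, and $\lambda>0$. We call the minimizers *coupled means*.

The proof in [8] glues warping graphs along one shared time series. Objective (1) glues them along an arbitrary graph, which raises three questions:

1. For which graphs does a reduction bound survive?
2. For which graphs does a coupled mean of real-valued time series always exist?
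3. Over a finite attribute set, how long must a coupled mean be?

The answers depend only on the cycle rank $\beta(G)=|E|-|U|+1$ of the connected graph $G$. In the table, $n$ is the total length of the sample. The last column refers to the worst fixed finite attribute set and local distance.

| $\beta(G)$ | Squared Euclidean DTW | Shortest coupled mean, finite attribute set |
|---|---|---|
| $0$ | a coupled mean always exists | length $\Theta(n)$ |
| $1$ | existence can fail | length $\Theta(n^2)$ |
| $\ge 2$ | existence can fail | no computable bound |

The smallest counterexample we construct places $(0,1,4)$, $(0,2,4)$ and $(0,3,4)$ on a triangle, with $\lambda\le 1/40$. The superlinear lower bounds use local distances that vanish on some pairs of distinct attributes. The axioms of [8] allow such distances, and without them the length is always linear.

The result for trees is a short extension of [8]. It uses the classical idea that pairwise alignments along a tree combine into one multiple alignment, as in Sankoff's work [11]. Our main contributions are the other two rows of the table.

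The closest related result we know is due to Barceló, Figueira and Libkin [1]. They show that systems of constraints between words, given by a rational relation, are decidable for acyclic constraint graphs and can be undecidable for cyclic ones. Warping constraints are much weaker, since they have no internal states and cannot detect repeated letters. For them one cycle remains decidable, and undecidability begins with two.

Section 2 states the results and Section 3 lists open problems. The appendix contains the proofs.

## 2 Existence and Length of Coupled Means

We first define warping costs and coupled Fréchet functions. We then treat trees, real-valued time series on graphs with cycles, and finite attribute sets.

**Notation.** We put $[n]=\{1,\dots,n\}$. A coupling graph $G=(U,E)$ is always finite, simple and connected.

### 2.1 Alignments and Warping Costs

As in [8], let $\mathcal A$ be an attribute set with a *local distance* $d$. This is a symmetric non-negative function on $\mathcal A\times\mathcal A$ with $d(a,a)=0$. A *time series* is a non-empty finite sequence $x$ over $\mathcal A$, and $\ell(x)$ is its length.

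**Definition 2.1.** An *alignment* of sequences $x$ and $y$ is a set $P\subseteq[\ell(x)]\times[\ell(y)]$ of *links* with two properties:

1. Every position of $x$ and of $y$ occurs in a link (*covering*).
2. There are no links $(i,j)$ and $(i',j')$ with $i<i'$ and $j>j'$ (*non-crossing*).

The *warping cost* is $D(x,y)=\min_P\sum_{(i,j)\in P}d(x_i,y_j)$.

Listed in increasing order, the links lead from $(1,1)$ to $(\ell(x),\ell(y))$ by steps $(1,0)$, $(0,1)$ and $(1,1)$. Alignments are therefore exactly the usual warping paths.

**Example 2.2.** The *Euclidean setting* is $\mathcal A=\mathbb R^q$ with $d(a,a')=\|a-a'\|_2^2$. Here $D$ is the square of the Euclidean DTW-distance.

### 2.2 Coupled Fréchet Functions

**Definition 2.3.** A *sample on $G$* consists of $N\ge1$ time series $x^{(k)}$, each assigned to a vertex $u_k$. Its *size* is $\sum_k\ell(x^{(k)})$. For $\lambda>0$, its *coupled Fréchet function* is given by (1) on tuples $z=(z^u)_{u\in U}$ of time series. We write $F^*=\inf F$ and $\ell(z)=\max_u\ell(z^u)$. A *coupled mean* is a tuple $z$ with $F(z)=F^*$.

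If $G$ has one vertex, a coupled mean is an ordinary sample mean.

### 2.3 The Reduction Theorem on Trees

The reduction bound of [8] can be written as

$$
\rho=2+\sum_{k=1}^N\max\{\ell(x^{(k)})-2,\,0\},
$$

except that $\rho=1$ if all sample time series have length one. It never exceeds the size of the sample.

**Theorem 2.4.** *Let $G$ be a tree, and let $\mathcal A$ and $d$ be arbitrary. Every tuple $z$ can be shortened to length at most $\rho$ by deleting elements, without increasing any term of (1).*

Since the statement holds term by term, one may also apply a non-decreasing loss function to each term, as in [8].

### 2.4 Non-Existence on Graphs with a Cycle

**Theorem 2.5.** *Let $G$ have maximum degree $\Delta$, and let $st$ be an edge that lies on a cycle. In the Euclidean setting with $\mathcal A=\mathbb R$, assign one time series to each vertex:*

$$
x^s=(0,1,4),\qquad x^t=(0,3,4),\qquad x^u=(0,2,4)\quad\text{for } u\ne s,t.
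$$

*If $0<\lambda\le 1/(10\Delta^2)$, this sample has no coupled mean. More precisely, there are constants $c>0$ and $0<\theta<1$ such that $F(z)\ge F^*+c\,\theta^{2\ell(z)}$ for every $z$.*

**Corollary 2.6.** *Fix $\lambda>0$ and the Euclidean setting in any dimension. Every sample on $G$ has a coupled mean if and only if $G$ is a tree.*

Three observations explain the example.

**1.** On the triangle, optimal alignments of the sample link $1$ with $2$ and $2$ with $3$. Between $x^t$ and $x^s$, however, they link $3$ with $4$ and $0$ with $1$. One trip around the triangle thus advances time by one position.

**2.** Unrolling these trips gives the ramp $\dots,0,0,1,2,3,4,4,\dots$ on the integers. The infimum $F^*$ is the cost of quadratically smoothing this ramp. The smoothed ramp approaches $0$ and $4$ without reaching them, and the proof shows that every finite alternative is worse.

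**3.** The need for long solutions survives perturbation. Fix $m$. The minimum of $F$ over tuples of length at most $m$ is continuous in the sample values, because candidates can be clipped to a compact interval. Some longer tuple is strictly better for the given sample, and it remains so nearby. Hence no sufficiently close sample has a coupled mean of length at most $m$.

### 2.5 Finite Attribute Sets

Let $\mathcal A$ be finite. The values of $F$ are non-negative integer combinations of finitely many positive numbers. Only finitely many of them lie below any given bound, so a coupled mean exists.

For fixed $G$, $\mathcal A$, $d$ and $\lambda$, let $\Lambda(n)$ be the least $m$ such that every sample of size at most $n$ has a coupled mean of length at most $m$. Implied constants may depend on these fixed data.

**Theorem 2.7.** *Let $G$ be a coupling graph and let $\lambda>0$.*

1. *If $\beta(G)=0$, then $\Lambda(n)\le n$ for every finite $(\mathcal A,d)$. Equality holds for two attributes at distance one.*
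2. *If $\beta(G)=1$, then $\Lambda(n)=O(n^2)$ for every finite $(\mathcal A,d)$. For some finite $\mathcal A$ and some $\{0,1\}$-valued $d$, we have $\Lambda(n)=\Omega(n^2)$.*
3. *If $\beta(G)\ge2$, there are a finite $\mathcal A$ and a $\{0,1\}$-valued $d$ for which no computable function bounds $\Lambda$. For these fixed data, it is undecidable whether a given sample has $F^*=0$.*

Every $\{0,1\}$-valued local distance on a finite set is a threshold cost of the kind used for noisy trajectories [5]. Indeed, let distinct attributes be at distance $1+d(a,a')$, and map each attribute to its vector of distances. Then $d(a,a')=0$ exactly when the two vectors differ by at most one in every coordinate.

The lower bounds need such a tolerance between distinct attributes.

**Proposition 2.8.** *If $\mathcal A$ is finite and $d(a,a')>0$ whenever $a\ne a'$, then $\Lambda(n)=O(n)$ for every $G$.*

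## 3 Conclusion

Trees are exactly the coupling graphs to which the Reduction Theorem extends. Around a cycle, alignments can shift time, and in the Euclidean setting this shift can make the infimum unattainable. A method that smooths time series over such a graph therefore needs a restriction, for example on length, or must accept approximate minimizers. Over suitable finite attribute sets, one shift forces quadratic length and two shifts simulate a Turing machine.

Two questions remain open. We do not know whether existence of a coupled mean is decidable for rational data in the Euclidean setting. We also do not know whether existence can fail when the local distance is an unsquared norm on $\mathbb R^q$.

## Appendix A. Theory of Alignments over Graphs

We begin with single alignments and with alignments over trees. We then analyze the example of Theorem 2.5, shorten systems of alignments around one cycle, and construct words that are aligned with themselves. The last subsection assembles the proofs.

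### A.1 Alignments

The *condensation* of a sequence replaces every maximal run of equal elements by one element. For a relation $R$, we write $x\sim_R y$ if some alignment satisfies $(x_i,y_j)\in R$ on all its links.

**Lemma A.1.** *Whether $x\sim_R y$ holds depends only on the condensations of $x$ and $y$. Moreover, condensing $x$ does not increase $D(x,y)$.*

*Proof.* Merging two adjacent equal elements maps an alignment onto an alignment, without creating new pairs of values or increasing the cost. Conversely, a duplicate inserted after an element can be linked to the last partner of that element. ∎

The second assertion appears in [2, Proposition 1].

**Lemma A.2.** *Suppose the elements of $x$ and $y$ are colored, and an alignment links only elements of equal color. Then the two color sequences have the same condensation. For every $j$, the first elements of their $j$-th maximal color runs are linked.*

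*Proof.* The first elements of $x$ and $y$ are linked. A step that enters a new run on one side changes the color, so it also enters a new run on the other side. ∎

### A.2 Sections over Trees

A *configuration* over a graph assigns a sequence to each vertex and an alignment to each edge. The positions of its sequences are called *nodes*. A *section* chooses one node at each vertex so that the choices at adjacent vertices are linked. The first nodes form a section, and so do the last nodes.

**Lemma A.3.** *In a configuration over a tree, every node lies on a section. There is also a coordinatewise non-decreasing sequence of sections that covers all nodes.*

*Proof.* Root the tree at the vertex of the given node, and extend the choice outward using the covering property.

Now take $M$ sections that cover all nodes, and sort their $M$ positions separately at each vertex. Over any edge, their $M$ links are totally ordered, because links do not cross. Hence the $j$-th smallest positions at the two ends are linked. The $j$-th smallest positions at all vertices therefore form a section. ∎

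For a sample on $G$, let $\hat G$ be the graph obtained by attaching a leaf to $u_k$ for each $k$. This leaf carries $x^{(k)}$. A tuple $z$ with optimal alignments is then a configuration over $\hat G$.

### A.3 The Unrolled Graph

This subsection uses the assumptions of Theorem 2.5. Note that $\Delta\ge2$. Let $a_u$ be the middle element of $x^u$.

The *unrolled graph* $\tilde G$ has vertex set $U\times\mathbb Z$. For every $k$, it has the edges $(u,k)(v,k)$ for $uv\in E\setminus\{st\}$ and the edge $(t,k)(s,k+1)$. It is connected, because $st$ lies on a cycle.

Let $g(u,k)$ equal $0$, $a_u$ or $4$ according as $k<0$, $k=0$ or $k>0$. For functions $f$ with $f-g$ square-summable, put

$$
Q(f)=\|f-g\|^2+\lambda\sum_{pp'\in E(\tilde G)}\big(f(p)-f(p')\big)^2 .
$$

Then $Q(g)=\lambda K$, where $K=\deg s+\deg t\le2\Delta$.

The functional $Q$ is a continuous and strongly convex quadratic. It has a unique minimizer $\varphi$, and

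$$
Q(f)\ge Q(\varphi)+\|f-\varphi\|^2 . \tag{2}
$$

At every vertex $p$, stationarity gives

$$
(1+\lambda\deg p)\,\varphi(p)=g(p)+\lambda\sum_{p'\text{ adjacent to }p}\varphi(p'). \tag{3}
$$

Let $\mathcal L=\{(u,k):k<0\}\cup\{(s,0)\}$. This set contains all neighbors of the vertices with $k<0$.

**Lemma A.4.** *The function $\varphi$ is positive, and $\varphi(p)\ge\frac\lambda2\varphi(p')$ for adjacent $p,p'$. There is a number $\theta$ with $0<\theta\le\lambda/8$ such that $\varphi(u,k-1)=\theta\,\varphi(u,k)$ for all $(u,k)\in\mathcal L$.*

*Proof.* We have $g\ge0$, and $\varphi-g$ tends to zero at infinity. If $\varphi$ had a negative value, it would therefore attain its minimum at some $p$. Then (3) would give $\varphi(p)\ge g(p)\ge0$, a contradiction.

Thus $\varphi\ge0$, and (3) with $\lambda\Delta\le1$ gives the inequality for neighbors. Positivity follows because $\tilde G$ is connected and $\varphi$ is not identically zero.

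Put $\theta=\varphi(s,-1)/\varphi(s,0)$, and let $\psi(u,k)=\varphi(u,k-1)-\theta\varphi(u,k)$ on $\mathcal L$. This bounded function vanishes at $(s,0)$. At all other vertices of $\mathcal L$ it satisfies (3) with $g=0$. Hence $\sup|\psi|\le\lambda\Delta\sup|\psi|$, so $\psi=0$.

Let $M_j$ be the supremum of $\varphi$ over the vertices of $\mathcal L$ at distance at least $j$ from $(s,0)$. By (3), $M_{j+1}\le\lambda\Delta M_j$. In particular $M_1<M_0$, so $M_0=\varphi(s,0)$.

Every path from $(s,0)$ to $(s,-1)$ passes through $(t,-1)$, which is not adjacent to $(s,-1)$. Such a path has length at least three, and so $\theta\le(\lambda\Delta)^3\le\lambda/8$. ∎

**Lemma A.5.** $F^*\le Q(\varphi)$.

*Proof.* Let $f_m$ agree with $\varphi$ for $|k|\le m$ and with $g$ elsewhere. Put

$$
z^u=\big(f_m(u,-m-1),\dots,f_m(u,m+1)\big),
$$

and align $z^u$ with $x^u$ according to the sign of $k$.

Between the $z^u$, use the edges of $\tilde G$ as links. Over $st$, also link the two first elements and the two last elements, which costs nothing. Then $F(z)\le Q(f_m)$, and $Q(f_m)\to Q(\varphi)$. ∎

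The next lemma shows that a tuple of low cost follows $\tilde G$ near $k=0$.

**Lemma A.6.** *Suppose $F(z)<\lambda K$. There is a function $f$ that agrees with $g$ for $|k|\ge\ell(z)$, and for each $uv\in E$ there is a two-sided infinite warping path $P_{uv}$ between $\{u\}\times\mathbb Z$ and $\{v\}\times\mathbb Z$, with these properties:*

1. $F(z)\ge\|f-g\|^2+\lambda\sum_{uv\in E}\sum_{pp'\in P_{uv}}(f(p)-f(p'))^2$.
2. *For $uv\ne st$, the links $(u,k)(v,k)$ with $k=-1,0,1$ are consecutive on $P_{uv}$.*
3. *The links $(t,-1)(s,0)$ and $(t,0)(s,1)$ are consecutive on $P_{st}$.*

*Proof.* Fix optimal alignments. The argument has three steps.

*Step 1: levels.* An element linked to two elements of a sample time series costs at least $1/2>\lambda K$. So every node of $z^u$ is linked to exactly one element of $x^u$, which we call its *level*. The nodes of $z^u$ form three non-empty consecutive groups, called low, middle and high.

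For a link $e$ over an edge of $G$, let $b_e$ be the absolute difference of the levels of its ends. This is an integer. We claim that $\sum_e b_e^2\le K$.

Otherwise, choose at most $K+1$ links whose values $b_e^2$ sum to at least $K+1$. Let $X\ge 0$ be the square root of their total local cost. Let $Y\ge 0$ be the square root of the sum, over all nodes, of the squared deviation from the level. Then $\lambda X^2+Y^2\le F(z)<\lambda K$.

The deviations at the two ends of one link have absolute values summing to at most $\sqrt2\,Y$. The triangle inequality therefore gives $\sqrt{K+1}\le X+\sqrt{2(K+1)}\,Y$. By Cauchy–Schwarz,

$$
K+1\le\Big(\frac1\lambda+2(K+1)\Big)\big(\lambda X^2+Y^2\big)<K+2\lambda K(K+1).
$$

This is impossible, since $2K(K+1)\le8\Delta^2+4\Delta\le10\Delta^2$.

*Step 2: the middle nodes.* Consider one of the $K-2$ edges with exactly one end in $\{s,t\}$. Every link at a middle node has $b_e\ge1$, so the edge contributes at least one to $\sum b_e^2$.

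The edge $st$ contributes at least two. A link between its middle nodes contributes four, and otherwise the middle nodes need two distinct links with $b_e\ge1$.

By Step 1, all these bounds are equalities, and the remaining edges contribute zero. Hence, over every edge other than $st$, links join low to low, middle to middle, and high to high.

Over $st$, exactly two links have $b_e\ne0$. One joins a low node of $z^t$ to the unique middle node of $z^s$. The other joins the unique middle node of $z^t$ to a high node of $z^s$. The link following the first of these has a high end in $z^s$, so its end in $z^t$ is not low. By the step condition that end is the middle node. The two links are therefore consecutive and differ by a diagonal step.

*Step 3: padding.* Delete all middle nodes except the first one of each $z^u$. By Lemma A.2, the remaining middle nodes are linked over every edge other than $st$. We thus still have alignments, and the cost has not increased.

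Name the node at offset $k$ from the middle node of $z^u$ by $(u,k)$, and let $f(u,k)$ be its value. Put $f=g$ elsewhere. Extend each alignment over $E$ by diagonal steps in both directions. The new links join two zeros or two fours and cost nothing. This gives the three properties. ∎

It remains to show that leaving $\tilde G$ further out does not pay.

**Proposition A.7.** *Every tuple $z$ satisfies $F(z)\ge Q(\varphi)+\frac25\varphi(s,0)^2\,\theta^{2\ell(z)}$.*

*Proof.* Suppose first that $F(z)<\lambda K$, and apply Lemma A.6. Put $h=f-\varphi$. Fix an edge $uv$, and let

$$
H_{uv}=\sum_k\big(h(u,k)^2+h(v,k)^2\big).
$$

List the edges of $\tilde G$ over $uv$ that lie in $\mathcal L$ as $p_jp'_j$ for $j\ge0$. Explicitly:

- for $uv\ne st$, take $p_j=(u,-1-j)$ and $p'_j=(v,-1-j)$;
- for $st$, take $p_j=(t,-1-j)$ and $p'_j=(s,-j)$.

By Lemma A.4, $\varphi(p_j)=\alpha\theta^j$ and $\varphi(p'_j)=\alpha'\theta^j$ for some $\alpha,\alpha'>0$. With $\mu=\min\{\alpha,\alpha'\}$, the same lemma gives

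$$
\theta\max\{\alpha,\alpha'\}\le\mu/4. \tag{4}
$$

Follow $P_{uv}$ backward in time from $p_0p'_0$. We claim that the cost of this half of the path is at least

$$
\sum_{i\ge0}\big(f(p_i)-f(p'_i)\big)^2-6H_{uv}. \tag{5}
$$

This is clear if all its steps are diagonal. Otherwise it contains $p_0p'_0,\dots,p_jp'_j$, followed by $p_jp'_{j+1}$ or $p_{j+1}p'_j$. By (4), $\varphi$ changes by at least $\frac34\mu\theta^j$ across this extra link. Using $(a+b)^2\ge a^2/2-b^2$, the cost of the extra link under $f$ is at least

$$
\tfrac9{32}\mu^2\theta^{2j}-2H_{uv}.
$$

On the other hand, (4) and $\theta\le1/4$ give

$$
\sum_{i>j}\big(f(p_i)-f(p'_i)\big)^2\le2(\alpha-\alpha')^2\sum_{i>j}\theta^{2i}+4H_{uv}\le\tfrac2{15}\mu^2\theta^{2j}+4H_{uv}.
$$

Since $9/32>2/15$, claim (5) follows.

Reversing time and replacing each value $a$ by $4-a$ yields the same construction with $s$ and $t$ exchanged. So the corresponding estimate holds for the forward half of $P_{uv}$. For $uv\ne st$, the one remaining edge $(u,0)(v,0)$ lies on $P_{uv}$.

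Now sum over $E$. We have $\sum H_{uv}\le\Delta\|h\|^2$ and $12\lambda\Delta\le3/5$. Together with (2), this gives

$$
F(z)\ge Q(f)-12\lambda\Delta\|h\|^2\ge Q(\varphi)+\tfrac25\|f-\varphi\|^2 .
$$

If instead $F(z)\ge\lambda K=Q(g)$, the final bound holds with $f=g$, again by (2).

In both cases $f(s,-m)=0$ for $m=\ell(z)$, whereas $\varphi(s,-m)=\theta^m\varphi(s,0)$. The assertion follows. ∎

### A.4 Alignments around One Cycle

A sequence over $\mathbb N\times[q]$ *has $b$ blocks* if its first coordinate is non-decreasing and takes exactly the values $1,\dots,b$. Its blocks are the maximal runs with constant first coordinate.

**Proposition A.8.** *For all $L\ge3$ and $q\ge1$ there is a constant $C$ with the following property. Suppose that $w^0,\dots,w^{L-1}$ are sequences over $\mathbb N\times[q]$, that $w^i$ has $b_i$ blocks, and that $w^i\sim_{R_i}w^{i+1}$ for all $i$ modulo $L$. Then there are such sequences, for the same $b_i$ and $R_i$, of length at most $Cb^2$, where $b=\sum_i b_i$.*

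*Proof.* Choose a solution of minimum total length, and direct the links from $w^i$ to $w^{i+1}$.

*Step 1: few steps are not diagonal.* Put one node of each block into a set $S$. From each of these $b$ nodes, walk forward along links, adding the visited nodes to $S$. Stop on arriving at a node that is already in $S$. Do the same backward.

Each of the $2b$ walks uses one more link than it adds nodes, so at most $|S|+b$ links are used. Every node of $S$ has a used incoming link and a used outgoing link. Thus $S$ with the used links is again a solution. By minimality, $S$ contains all nodes. Discard the unused links.

The sum of $(\text{out-degree}-1)$ over all nodes is now at most $b$, and likewise for in-degrees. If the $i$-th alignment has $\nu_i$ non-diagonal steps, it follows that $\sum_i\nu_i\le2b$. A link of that alignment changes the position by at most $\nu_i$. In particular, the lengths of the sequences differ by at most $2b$.

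*Step 2: a long regular interval.* Call a position *special* if, in some $w^i$, its node begins or ends a block, or has in-degree or out-degree greater than one. There are at most $4b$ special positions.

Put $r=q^L$ and $M=r^2\,r!$. Suppose some sequence is longer than $Cb^2$, with $C$ sufficiently large in terms of $M$. Then there is an interval $J$ of $8b+2b(M+1)$ non-special positions that exist in all the sequences. On $J$, each $w^i$ stays within one block.

Suppose $p\pm2b\in J$. The node of $w^i$ at position $p$ has a unique outgoing link. This link ends at a position in $J$ and is the only link entering that node. The next step of the alignment is therefore diagonal. So on this range the alignment is a translation $p\mapsto p+\kappa_i$, with $|\kappa_i|\le\nu_i$. Put $\kappa=\sum_i\kappa_i$, so that $|\kappa|\le2b$.

Remove $4b$ positions from each end of $J$ to obtain $J'$. For $p\in J'$, the *column* $c_p$ consists of the nodes at positions $p+\kappa_0+\dots+\kappa_{i-1}$ of $w^i$, for $0\le i<L$. These nodes form a directed path, which continues to position $p+\kappa$ of $w^0$.

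*Step 3: shortening.* If $\kappa=0$, a column is a directed cycle with no other links. Deleting it contradicts minimality.

If $\kappa\ne0$, take $|\kappa|(M+1)$ consecutive columns. They form $|\kappa|$ interleaved *strands* $c_p,c_{p+\kappa},\dots,c_{p+M\kappa}$. Each column carries one of at most $r$ tuples of letters.

Divide the $M$ steps of a strand into $r\cdot r!$ stretches of $r$ steps. In each stretch, choose two columns with the same tuple. Their distance along the strand lies in $[r]$, so some distance $j$ occurs at least $r!$ times. Cut out $r!/j$ of these repetitions.

Every strand thereby loses exactly $r!$ columns. It keeps its first and last tuples, and every consecutive pair of tuples was consecutive before.

Interleave the shortened strands in their original order, and put them in place of the old columns. In every alignment, this shortens one diagonal stretch by $|\kappa|\,r!$ links. The links that enter or leave the replaced columns meet the ends of strands, where the letters are unchanged. All links therefore respect the relations $R_i$, and no block has disappeared. This again contradicts minimality. ∎

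### A.5 Self-Aligned Words

Let $B$ be a finite alphabet with relations $R_1,\dots,R_r\subseteq B\times B$. A *pattern* is a sequence $X=(X_1,\dots,X_n)$ of subsets of $B$ in which consecutive subsets are disjoint.

A word $w$ *fits* $X$ if it is a concatenation of $n$ non-empty pieces, with the $i$-th piece over $X_i$. Equivalently, $w\sim_\in X$. A *solution* of $X$ is a word $w$ that fits $X$ and satisfies $w\sim_{R_i}w$ for all $i$.

**Lemma A.9.** *Let $1\le r\le\beta(G)$. There are a finite $\mathcal A$ and a $\{0,1\}$-valued local distance $d$ with the following property. From every pattern $X$ of length $n$ one can compute a sample of size $|U|n$ such that, for all $m$, the pattern has a solution of length at most $m$ if and only if $F(z)=0$ for some $z$ with $\ell(z)\le m$.*

*Proof.* Choose a spanning tree of $G$ and $r$ distinct edges $v_iv'_i$ outside it. Let $\mathcal A$ be the disjoint union of $U\times B$ and $U\times2^B$. Distinct attributes have distance one, except for the following unordered pairs, which have distance zero:

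- $(u,b)$ and $(u,Y)$, for $b\in Y$;
- $(v_i,b)$ and $(v'_i,b')$, for $(b,b')\in R_i$;
- $(u,b)$ and $(v,b)$, for every edge $uv$ other than the $r$ chosen ones.

Assign the time series $((u,X_1),\dots,(u,X_n))$ to each vertex $u$. A solution $w$ gives a tuple of cost zero, with $z^u_j=(u,w_j)$.

Conversely, let $F(z)=0$. The sample time series at $u$ forces every element of $z^u$ to have first coordinate $u$. An attribute $(u,Y)$ has distance one from all attributes with a different first coordinate. Since $u$ has a neighbor, no such attribute occurs in $z^u$.

Hence $z^u$ spells a word $w^u$ over $B$ that fits $X$. Lemma A.2, applied along the spanning tree, shows that all the $w^u$ have the same condensation. Since $w^{v_i}\sim_{R_i}w^{v'_i}$, Lemma A.1 shows that each $w^u$ is a solution. ∎

**Lemma A.10.** *There are an alphabet $B$ and one relation $R$ such that, for every $k\ge1$, some pattern of length $6k+4$ is solvable but has no solution shorter than $k(2k+1)$.*

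*Proof.* The letters are $\vdash$, $\dashv$, and $a_i,b_i,c_i$ for $i=1,2,3$. We call $a,b,c$ the colors and $i$ the stage. The relation $R$ consists of:

- $(\vdash,\vdash)$ and $(\dashv,\dashv)$;
- $(\vdash,y)$ for $y$ of stage 1, and $(y,\dashv)$ for $y$ of stage 3;
- $(y,y')$ for letters of equal color, where $y$ has stage at most 2 and $y'$ has stage at least 2.

Let $P=(ab)^kc$. A subscript on a color word indicates the stage of its letters. The pattern consists of the singletons spelling $\vdash P_1$, then $k$ repetitions of $\{a_2,b_2\},\{c_2\}$, and then the singletons spelling $P_3\dashv$.

The word $\vdash P_1(P_2)^kP_3\dashv$ is a solution. Link each letter of stage at most 2 to the letter $2k+1$ places later, and cover the rest using the end markers.

Now take any solution, and condense it by Lemma A.1. It has the form $\vdash P_1Y_2P_3\dashv$. The color word $Y$ is condensed, begins with $a$ or $b$, ends with $c$, and contains $c$ exactly $k$ times.

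In an $R$-alignment, the letters of stage at most 2 in the first copy are linked only to letters of stage at least 2 in the second copy, and conversely. By Lemma A.2, $PY$ and $YP$ have the same condensation. Both words are condensed, so $PY=YP$.

Consequently $P^jY=YP^j$ for all $j$, and $Y$ is a prefix of a power of $P$. As $Y$ contains $k$ letters $c$, its length is at least $k(2k+1)$. ∎

The next lemma uses the standard encoding of computations by locally checked tables (see, e.g., [9]). The additional task is to make two warping paths act as rigid shifts, one by a cell and one by a row.

**Lemma A.11.** *There are an alphabet $B$ and two relations $R_1,R_2$ for which solvability of a given pattern is undecidable.*

*Proof.* Fix a deterministic Turing machine with a one-way infinite tape and an undecidable halting problem. We assume that its head never leaves the tape on the left, and that a halting configuration repeats forever.

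Let $\Gamma$ consist of the tape symbols, the pairs of a state and a tape symbol, and a separator $\#$. Write $\square$ for the blank. A *halting symbol* is a pair whose state is halting.

Let $\Phi:\Gamma^3\to\Gamma$ give the next content of a cell from the contents of its left neighbor, itself and its right neighbor. It treats a neighbor $\#$ as a cell without a head, and $\Phi(\cdot,\#,\cdot)=\#$.

For a given input, let $\iota_1=\#$, and let $\iota_2,\dots,\iota_k$ be the initial configuration, with $k\ge2$ and $\iota_k\ne\square$. For a width $W\ge k$, define

$$
y_0=\square,\qquad y_j=\iota_j\ \ (1\le j\le k),\qquad y_j=\square\ \ (k<j\le W),
$$

$$
y_{j+W}=\Phi(y_{j-1},y_j,y_{j+1})\quad(j\ge1). \tag{6}
$$

The successive rows of length $W$ in $y_1,y_2,\dots$ begin with $\#$. They list the configurations as long as the head stays within $W-1$ cells. If the head leaves this range, no head appears again.

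A halting symbol therefore occurs only if the machine halts. If it does halt, then for all large $W$ some $y_M$ with $M>W$ is a halting symbol.

*Construction.* The alphabet consists of $\vdash$, $\dashv$ and the *tiles*

$$
\tau=(l,y,r,\pi,\sigma)\in\Gamma^3\times\mathbb Z_2\times\{0,1,2\}.
$$

We call $y$ the content, $\pi$ the parity and $\sigma$ the stage. Both relations contain $(\vdash,\vdash)$ and $(\dashv,\dashv)$. Their other pairs are given by the table, where primes refer to $\tau'$.

| Pair | In $R_1$ if | In $R_2$ if |
|---|---|---|
| $(\vdash,\tau')$ | $\sigma'=0$ | $\sigma'\le1$ |
| $(\tau,\tau')$ | $\sigma'\ge1$, $\pi'\ne\pi$, $l'=y$, $y'=r$ | $\sigma'=2$, $\pi'=\pi$, $y'=\Phi(l,y,r)$ |
| $(\tau,\dashv)$ | $y$ is a halting symbol | always |

The pattern is $(\{\vdash\},X_1,\dots,X_k,Z_1,Z_2,Z_3,\{\dashv\})$, with the following sets of tiles:

- $X_j$: content $\iota_j$ and parity $j \bmod 2$, with stage 0 if $j=1$ and stage 1 otherwise;
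- $Z_1$: stage 1, content $\square$ and $r=\square$;
- $Z_2$: stage 1, content $\square$, $r=\#$ and parity 0;
- $Z_3$: stage 2.

*Halting gives a solution.* Choose a large even $W\ge k+2$, and choose $M>W$ such that $y_M$ is a halting symbol. Let $\tau_j=(y_{j-1},y_j,y_{j+1},j\bmod2,\sigma_j)$. Here $\sigma_1=0$, $\sigma_j=1$ for $2\le j\le W$, and $\sigma_j=2$ for $j>W$.

The word $\vdash\tau_1\cdots\tau_M\dashv$ fits the pattern. For $R_1$, link $\tau_j$ to $\tau_{j+1}$. For $R_2$, link $\tau_j$ to $\tau_{j+W}$. In both cases the end markers cover the remaining letters.

*A solution gives halting.* Split the tiles of a solution into maximal runs of equal parity. Let $\tau_1,\dots,\tau_M$ be the first tiles of these runs. The first run is exactly the piece over $X_1$, and $\tau_j\in X_j$ for $j\le k$.

Consider an $R_1$-alignment. A tile of the second copy is linked to a tile exactly when its stage is positive. A tile of the first copy can be linked only to such tiles or to $\dashv$. By non-crossing, the links between tiles therefore align a prefix of the tile sequence with runs $2,\dots,M$.

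These links reverse parity. By Lemma A.2, the prefix has $M-1$ runs, and

$$
(\tau_j,\tau_{j+1})\in R_1\qquad(1\le j<M). \tag{7}
$$

The tile $\tau_M$ lies outside the prefix and is linked to $\dashv$. Its content is thus a halting symbol.

In the same way, the links between tiles in an $R_2$-alignment align a prefix of the tile sequence with the piece over $Z_3$. These links preserve parity, so that piece begins with parity 1. It is preceded by parity 0 and hence begins a new run. Call this run $W+1$, and note that $W\ge k$. Lemma A.2 gives

$$
(\tau_j,\tau_{j+W})\in R_2\qquad(1\le j\le M-W). \tag{8}
$$

For $k<j\le W$, the tile $\tau_j$ lies in $Z_1\cup Z_2$ and has blank content. By (8), $\tau_{W+1}$ has content $\#$. For $2\le j\le M-W$, relations (7) and (8) show that the contents obey recurrence (6).

The contents of $\tau_1,\dots,\tau_M$ are therefore $y_1,\dots,y_M$ for the width $W$. Since $y_M$ is a halting symbol, the machine halts. ∎

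### A.6 Proofs of the Statements in Section 2

**Proof of Theorem 2.4.** The graph $\hat G$ is a tree. Fix optimal alignments for $z$. Take the first section, the last section, and, by Lemma A.3, one section through each inner node of each sample time series. If all sample time series have length one, take only the first section.

These are at most $\rho$ sections, and they contain all sample nodes. Delete every other node. Each remaining node keeps a link over every incident edge, so the remaining links form alignments. Each is a subset of the original alignment, and no cost increases. ∎

**Proof of Theorem 2.5.** Lemma A.5 and Proposition A.7 show that $F^*=Q(\varphi)$. They give the stated inequality with $c=\frac25\varphi(s,0)^2$. ∎

**Proof of Corollary 2.6.** Projecting all elements onto the convex hull of the sample values increases no local cost. If $G$ is a tree, Theorem 2.4 therefore reduces the problem to minimizing continuous functions over finitely many compact sets.

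Otherwise, place the sample of Theorem 2.5 on a coordinate axis, and repeat each time series $j\ge10\Delta^2\lambda$ times. The resulting objective is $j$ times the objective with weight $\lambda/j$. A coupled mean would project to a coupled mean on the axis, contradicting Theorem 2.5. ∎

**Proof of Theorem 2.7.**

*Part 1.* The upper bound follows from Theorem 2.4. For equality, take a single alternating time series of length $n$. Then $F^*=0$, and by Lemma A.2 every tuple of cost zero has length at least $n$.

*Part 2.* The lower bound follows from Lemmas A.9 and A.10.

For the upper bound, take a coupled mean with optimal alignments. Setting all $z^u$ equal to one time series of length one shows that $F^*\le n\max d$. Hence only $O(n)$ links have positive cost. Mark their ends and all sample nodes.

Divide every sequence into *cells*. Each marked node is a cell, and so is each maximal run of unmarked nodes. There are $O(n)$ cells in total. Label each node by its cell and its attribute. For an edge $e$ of $\hat G$, let $R_e$ be the set of label pairs on its links.

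Call a family of label sequences over $\hat G$ *admissible* if it has two properties:

- each sequence runs through exactly the cells of its vertex, in order;
- the two sequences at the ends of each edge $e$ are related by $\sim_{R_e}$.

By Lemma A.1, an admissible family remains admissible when condensed. Each marked cell then occurs exactly once, so the leaves carry the sample. Every link of positive cost corresponds to an original link of the same cost, and no original link is used twice. The attributes of the condensed family therefore form a coupled mean. It suffices to find an admissible family of length $O(n^2)$.

Let $v_0,\dots,v_{L-1}$ be the unique cycle of $\hat G$. Deleting its edges leaves trees $T_i$ with $v_i\in T_i$. By Lemma A.3, cover the nodes over $T_i$ by a non-decreasing sequence of sections. Let $w^i$ be the sequence of their label tuples.

Divide $w^i$ into maximal blocks on which the tuple of cells is constant. Each coordinate moves monotonically through its cells, so there are $O(n)$ blocks in total. A block contains at most $q=|\mathcal A|^{|U|}$ different tuples, since the cell determines the attribute at a sample leaf. We may thus regard $w^i$ as a sequence over $\mathbb N\times[q]$.

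Let $R_i$ relate a tuple occurring in $w^i$ to a tuple occurring in $w^{i+1}$ when their labels at $v_i$ and $v_{i+1}$ form a pair in $R_{v_iv_{i+1}}$. The $v_i$-coordinate of $w^i$ is the original label sequence with some elements repeated. So Lemma A.1 gives $w^i\sim_{R_i}w^{i+1}$.

Proposition A.8 now provides sequences of length $O(n^2)$ with the same blocks and relations. By the definition of $R_i$, they use only tuples that occurred before. Read them coordinatewise, with diagonal alignments over the edges of the trees $T_i$. This is the required admissible family.

*Part 3.* By Lemmas A.9 and A.11, it is undecidable whether $F^*=0$. A computable bound on $\Lambda$ would decide this question by exhaustive search. ∎

**Proof of Proposition 2.8.** By Lemma A.1, there is a coupled mean whose time series are all condensed. Its cost is at most $n\max d$, so only $O(n)$ links join distinct attributes.

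Suppose a condensed sequence $y$ is aligned with $x$ using $j$ such links. In a step that advances only in $y$, at least one of the two links joins distinct attributes. Each link takes part in at most two steps, so $\ell(y)\le\ell(x)+2j$. Applying this along a path in $\hat G$ from a sample leaf to $u$ gives $\ell(z^u)=O(n)$. ∎
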